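\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\proof}{\par\noindent{\bf Proof: }}
\newcommand{\QED}{\quad\rule{4pt}{8pt}\par\medskip}
\newcommand{\cC}{{\cal C}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cS}{{\cal S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\DeclareMathOperator{\Lim}{Lim}

\title{Rigidity and Connectives in Quantum Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state $h$ of a separable real or complex Hilbert space $\cH$ defines a
nonmonotonic logic on the closed subspaces of $\cH$: $b$ follows from $a$ iff the
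projection of $h$ on $a$ lies in $b$. This logic has no connectives and records no
probabilities, and it can be presented in other Hilbert spaces in nonlinear ways.
We prove that it is nevertheless rigid. If $\dim \cH \geq 4$, every
order-preserving presentation, in any Hilbert space, contains an exact copy of the
quantum mechanics of a subspace of codimension two: on an interval of the lattice
of propositions, its projections have the standard ones as a direct summand. No
continuity is assumed, and every presentation has an order-preserving core. If
$\dim \cH \geq 3$, no conservative extension that preserves inconsistency and is
itself presented in a Hilbert space has a proper negation or a proper disjunction.
This makes precise, and proves, two conjectures of Lehmann. In infinite dimension,
if conjunction is intersection, no join of subspaces in any presentation satisfies
a lattice identity that the closed sum of Birkhoff and von Neumann violates.
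\end{abstract}

\section{Introduction}
In~\cite{EG}, Engesser and Gabbay attached a consequence relation to each quantum
state $h$: one may conclude $b$ from $a$ when $b$ is certain after a successful
measurement of $a$. In~\cite{L}, Lehmann proposed to study such relations on a
language without connectives, and only afterwards to ask which connectives they
support. He proved that they satisfy the Loop rule of~\cite{KLM} and that, as
abstract logics, they can be extended conservatively by a classical negation. He
also showed that the orthogonal complement of Birkhoff and von Neumann~\cite{BvN}
is not such a negation. His paper ends with two informal conjectures: a proper
negation of an observable cannot be taken to be an observable, and Quantum Logics
are incompatible with a proper disjunction.

Once connectives are removed, however, the logic is no longer visibly tied to its
Hilbert space $\cH$. The same logic may be presented by other subspaces of another
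space $\cK$, and the linear relations that cause the usual counterexamples may then
disappear. Any finite set of propositions does acquire a proper negation and a
distributive disjunction in this way (Theorem~\ref{the:finite}). Behind Lehmann's
conjectures there is therefore a more basic question. How much of quantum mechanics
is forced by the connective-free logic of a single state?

We answer this question for the language of all closed subspaces of a separable
space $\cH$.
\begin{itemize}
\item If $\dim \cH \geq 4$, every order-preserving presentation contains a copy of
a subspace of $\cH$ of codimension two, on which suitable propositions act exactly
as all the projections of that subspace (Theorem~\ref{the:rigid}). In infinite
dimension this is a complete copy of $\cH$, with all its states, all sequences of
measurements and their Born probabilities.
\item If $\dim \cH \geq 3$, neither a proper negation nor a proper disjunction can
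be interpreted by closed subspaces of any Hilbert space, so long as the old
consequences and inconsistencies are unchanged (Theorems~\ref{the:neg}
and~\ref{the:disj}). In dimension two both can (Theorem~\ref{the:qubit}).
\item If $\dim \cH \geq 3$ and conjunction is intersection, no presentation lies in
a distributive lattice of subspaces, whatever its join. In infinite dimension such
a lattice satisfies no identity beyond those of the lattice of Birkhoff and von
Neumann (Theorem~\ref{the:laws}).
\end{itemize}

\subsection{Reflections on the results}
The hypotheses are qualitative and the conclusion of Theorem~\ref{the:rigid} is
metric. The passage from one to the other goes through analysis. The logic forces
the probabilities of any presentation to be ordered like the Born probabilities. A
monotone function is differentiable almost everywhere, and by Pythagoras' theorem
this regularity passes, in certain directions, from the probabilities to the states
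themselves. The states can therefore be differentiated, and the logic forces the
derivative to be a multiple of an isometry. Some use of infinitely many
propositions cannot be avoided, as Theorem~\ref{the:finite} shows.

\section{Presentations}
\subsection{Definition}
Hilbert spaces are real or complex, and inner products are linear in the first
argument. The lattice of closed subspaces of $\cH$ is $L(\cH)$ and the projection
on $a$ is $P_a$. The framework is that of~\cite[Section 4]{L}.

\begin{definition}
A {\em Quantum Logic} on a set $\cL$ of formulas is given by a Hilbert space $\cK$,
a vector $k \in \cK$ and a closed subspace $a^*$ of $\cK$ for each $a \in \cL$. For
$A \subseteq \cL$ we put
\[
A^* = \bigcap_{a \in A} a^* , \qquad k_A = P_{A^*} k , \qquad
\cC(A) = \{ b \in \cL \mid k_A \in b^* \} .
\]
The vector $k_A$ is the {\em state} of $A$. The set $A$ is {\em inconsistent} iff
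$\cC(A) = \cL$.
\end{definition}
We write $k_a$ for $k_{\{a\}}$ and $\cC(A,a)$ for $\cC(A \cup \{a\})$. The
following form of Cumulativity is well known~\cite{L,LEG}.

\begin{lemma}
\label{le:cum}
If $A \subseteq \cC(B)$ and $B \subseteq \cC(A)$, then $k_A = k_B$. In particular,
if $b \in \cC(A)$, then $\cC(A,b) = \cC(A)$.
\end{lemma}
\proof
Both vectors lie in $A^* \cap B^*$, and each is the point closest to $k$ in a
superset of this subspace. Each is therefore the projection of $k$ on it.
\QED

From now on, except in Section~\ref{sec:limits}, $\cH$ is a separable Hilbert space
of dimension at least three over $\F = \R$ or $\mathbb{C}$, and $h \in \cH$ is a
unit vector. The Quantum Logic on $L(\cH)$ given by $k = h$ and $a^* = a$ is denoted
by $\cC_h$.

\begin{definition}
A {\em presentation} of $\cC_h$ is a Quantum Logic $\langle \cK , k , * \rangle$ on
$L(\cH)$ that satisfies
\[
{\bf Agreement} \qquad \forall a , b \in L(\cH) , \quad
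P_a h \in b \ \Leftrightarrow \ k_a \in b^* .
\]
It is {\em order-preserving} iff $a \subseteq b$ implies $a^* \subseteq b^*$.
\end{definition}
Agreement concerns single premises only. The space $\cK$ may have any dimension and
either field of scalars.

\begin{example}
\label{ex:tensor}
Take $\cK = \cH^{\otimes n}$, $k = h^{\otimes n}$ and $a^* = a^{\otimes n}$. For
$n \geq 2$, three distinct lines in a plane are sent to linearly independent lines.
One may also take the direct sum of these spaces over all $n \geq 0$, with
$k = \sum_n h^{\otimes n} / \sqrt{n!}$. In this presentation no two of the
subspaces $a^*$ are orthogonal.
\end{example}

A subspace $a^*$ may contain directions that no state uses. The {\em core}
$a^\circ$ of $a^*$ is the closed span of $\{ k_b \mid P_b h \in a \}$.

\begin{lemma}
\label{le:core}
For any presentation, $a^\circ \subseteq a^*$ and $\langle \cK , k , \circ \rangle$
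is an order-preserving presentation with the same states $k_a$.
\end{lemma}
\proof
By Agreement, $k_a \in a^\circ \subseteq a^*$, and so $P_{a^\circ} k = k_a$. If
$P_a h \in b$, then $k_a \in b^\circ$ by definition. If $k_a \in b^\circ$, then
$k_a \in b^*$ and $P_a h \in b$. Clearly $a \subseteq b$ implies
$a^\circ \subseteq b^\circ$.
\QED

\subsection{Properties}
Fix a presentation, not necessarily order-preserving. Let $E = h^\perp$, so that
$\dim E \geq 2$. For $x \in E$ and a closed subspace $V$ of $E$, put
\[
[x] = \F (h + x) , \qquad [x,V] = [x] + V , \qquad
v(x) = k_{[x]} , \qquad u(x) = \| v(x) \|^2 .
\]
The lines $[x]$ are the lines not orthogonal to $h$. The Born probability of $[x]$
is $1 / (1 + \|x\|^2)$, and $[z] \subseteq [x,V]$ iff $z - x \in V$. For
$x , z \in E$, write $x \preceq z$ iff $z - x \perp x$. This relation is not
transitive.

\begin{lemma}
\label{le:basic}
\begin{enumerate}
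\item $v(x) \in a^*$ iff $[x] \subseteq a$. In particular $v$ is injective.
\item If $x \perp V$, then $k_{[x,V]} = v(x)$, and so $k - v(x) \perp [x,V]^*$.
\item If $x \preceq z$, then $\| v(x) - v(z) \|^2 = u(x) - u(z)$.
\end{enumerate}
\end{lemma}
\proof
The first claim is Agreement, since $P_{[x]} h$ spans $[x]$. If $x \perp V$, then
$V$ is orthogonal to $h$ and to $h + x$, and $P_{[x,V]} h = P_{[x]} h$. Agreement
and Lemma~\ref{le:cum} give the second claim. For the third, take
$V = E \cap x^\perp$. Both $v(x)$ and $v(z)$ lie in $[x,V]^*$, and therefore
\[
\| k - v(z) \|^2 = \| k - v(x) \|^2 + \| v(x) - v(z) \|^2 .
\]
It remains to notice that $\| k - v(w) \|^2 = \|k\|^2 - u(w)$ for every $w$.
\QED

The next lemma shows that a strict inequality between Born probabilities of lines
$[x]$ holds in every presentation. The chains used in its proof are those of
Piron's geometric lemma~\cite{Piron,CKM}.

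\begin{lemma}
\label{le:piron}
If $\|x\| < \|z\|$, then $u(x) > u(z)$.
\end{lemma}
\proof
By Lemma~\ref{le:basic}, it is enough to lead from $x$ to $z$ in finitely many
$\preceq$-steps. If $x = 0$, one step suffices. Assume $x \neq 0$.

If $\ip{x}{z}$ is real, $x$ and $z$ lie in the real span of two orthonormal vectors
of $E$. In this Euclidean plane, for $|\alpha| < \pi / 2$, turning a vector by the
angle $\alpha$ and dividing it by $\cos \alpha$ is a $\preceq$-step. Let $\theta$ be
the angle from $x$ to $z$. Turning by $\theta$ in $m$ equal steps multiplies the
norm by $\cos(\theta / m)^{-m}$, which tends to $1$. For large $m$ we thus reach a
point $\lambda z$ with $0 < \lambda < 1$. Two more steps, with angles $\alpha$ and
$-\alpha$ such that $\cos^2 \alpha = \lambda$, lead to $z$.

If $\ip{x}{z}$ is not real, $E$ has real dimension at least four. There is then
$w \neq 0$ for which $\ip{x}{w}$ and $\ip{w}{z}$ are both real. Scale $w$ so that
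$\|x\| < \|w\| < \|z\|$ and use the first case twice.
\QED

Let $U(r) = \sup \{ u(x) \mid \|x\|^2 = r \}$ for $r > 0$, and $U(r) = \|k\|^2$ for
$r \leq 0$. By Lemma~\ref{le:piron}, $U$ is nonincreasing, and
$U(r') \leq u(x) \leq U(r)$ whenever $r < \|x\|^2 < r'$. For $\rho > 0$ put
$\omega(r,\rho) = U(r - \rho) - U(r + \rho)$. Since $U$ takes its values in
$[0,\|k\|^2]$,
\begin{equation}
\label{eq:omega}
\int_{\R} \omega(r,\rho) \, dr \ \leq \ 2 \rho \|k\|^2 .
\end{equation}

\begin{lemma}
\label{le:modulus}
Assume $0 < \delta \leq \|x\| / 3$, $\| x' - x \| \leq \delta$ and
$| \ip{x' - x}{x} | \leq \delta^2$. Then
\[
\| v(x) - v(x') \|^2 \leq 9 \, \omega( \|x\|^2 , 200 \delta^2 ) .
\]
\end{lemma}
\proof
We construct $z$ and $z'$ with $x \preceq z \preceq z'$ and $x' \preceq z'$. Take a
unit vector $e \in E$ orthogonal to $x$ and put $z = x + 3 \delta e$. Then
$x \preceq z$ and
\[
| \ip{z - x'}{z} | =
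| 9 \delta^2 - \ip{x' - x}{x} - 3 \delta \ip{x' - x}{e} | \leq 13 \delta^2 .
\]
Let $\pi$ be the projection on $E \cap x'^\perp$. Since $|\ip{e}{x'}| \leq \delta$
and $\|x'\| \geq 2 \delta$, we have $\| \pi e \|^2 \geq 3/4$. Hence
$\| \pi z \| = \| \pi (z - x') \| \geq 3 \delta \| \pi e \| - \delta \geq \delta$.
Put
\[
w = \frac{\ip{z - x'}{z}}{\| \pi z \|^2} \, \pi z , \qquad z' = x' + w .
\]
Then $w \perp x'$, $\ip{z' - z}{z} = 0$ and $\|w\| \leq 13 \delta$. The squared
norms of $x$, $z$, $z'$ and $x'$ all lie between $\|x\|^2 - 2 \delta^2$ and
$\|x\|^2 + 172 \delta^2$. By Lemma~\ref{le:basic}, each of the three steps changes
$v$ by a vector of squared norm at most $\omega( \|x\|^2 , 200 \delta^2 )$.
\QED

\begin{corollary}
\label{co:cont}
The map $v$ is continuous at every $x \neq 0$ such that $U$ is continuous at
$\|x\|^2$. In particular it is continuous outside countably many spheres centered
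at $0$.
\end{corollary}

\section{Rigidity}
\subsection{Statement}
For $y \in E$ different from $0$, let $\cH_y = \{ h , y \}^\perp$, a subspace of
codimension two. The subspaces $[y,V]$ with $V \in L(\cH_y)$ form an interval of
$L(\cH)$. They are exactly the propositions whose measurement sends the state $h$
to the line $[y]$.

\begin{theorem}
\label{the:rigid}
Let $\cH$ be separable, of dimension at least four, and let
$\langle \cK , k , * \rangle$ be an order-preserving presentation of $\cC_h$. For a
dense set of points $y \in E$, there is a real-linear isometry
$J : \cH_y \rightarrow \cK$ such that
\begin{equation}
\label{eq:inter}
P_{[y,V]^*} \, J = J \, P_V \qquad \mbox{for every } V \in L(\cH_y) .
\end{equation}
If $\cH$ and $\cK$ are both complex, $J$ may be chosen linear or conjugate-linear.
\end{theorem}
By Lemma~\ref{le:core}, the theorem applies to the core of an arbitrary
presentation. The interval cannot be replaced by the whole lattice. In the tensor
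square of Example~\ref{ex:tensor}, a real-linear $J$ on $\cH$ with
$P_{a^*} J = J P_a$ for all $a$ would send each $g$ to a multiple of $g \otimes g$,
and additivity would give $J = 0$.

The isometry will be a multiple of a derivative of $v$ at $y$. We shall compute
this derivative twice, once from points $z$ with $y \preceq z$ and once from points
$x$ with $x \preceq y$. The first computation tells us which subspaces contain it
and the second which subspaces are orthogonal to it. Four lemmas come first. They
hold for every presentation, and for $\dim \cH \geq 3$.

\subsection{Weak derivatives}
Fix $p \in E$ and $0 < \kappa < \|p\|$. Choose an orthonormal basis
$e_1 , e_2 , \ldots$ of $E$, finite or infinite, with $e_1 = p / \|p\|$. Let $E_n$
be the span of $e_1 , \ldots , e_n$. We always take $n \geq 2$. Put
\[
Q = \{ y \in E \mid | y_i - p_i | \leq \kappa 2^{-i} \mbox{ for all } i \} .
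\]
This is a product of discs (intervals if $\F = \R$). On $Q$ we have
$\|y - p\| \leq \kappa$, and $y_1$ is bounded away from $0$. Let $\nu$ be the
product of the normalized Lebesgue measures of the discs. We consider
$L^2(\nu;\cK)$ as a real Hilbert space and write $(\cdot,\cdot)$ for the real part
of the inner product of $\cK$.

A {\em test function of order $m$} is a function
$\Psi(y) = \phi(y_1 , \ldots , y_m) \, \zeta$, where $\zeta \in \cK$ and $\phi$ is
real, smooth and compactly supported in the interior of the product of the first
$m$ discs. For every $n$, the test functions of order at least $n$ span a dense
subspace of $L^2(\nu;\cK)$.

Let $\cS_n$ be the real vector space of the maps
\[
S y = \sum_{i , j \leq n} s_{ij} \, \overline{y_j} \, e_i , \qquad
s_{ij} = - s_{ji} \in \F ,
\]
and let $\cS = \bigcup_n \cS_n$. These maps are real-linear and satisfy
$\ip{Sx}{z} = - \ip{Sz}{x}$. Therefore their real trace is zero and
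\begin{equation}
\label{eq:skew}
\ip{Sy}{y} = 0 , \qquad \ip{S^2 y}{y} = - \| S y \|^2 .
\end{equation}
For $y \in Q$, every $\xi \in E_n \cap \cH_y$ has the form $Sy$ with $S \in \cS_n$:
take $s_{ij} = (\xi_i y_j - y_i \xi_j) / \sum_{l \leq n} |y_l|^2$. Moreover
$\bigcup_n (E_n \cap \cH_y)$ is dense in $\cH_y$, as one sees by truncating a vector
and correcting its first coordinate. Let $\cS^0$ be the countable set of those
$S \in \cS$ whose entries have rational real and imaginary parts. Then $\cS^0 y$ is
dense in $\cH_y$.

A {\em motion with velocity $X$} is a family $B_\eps = I + \eps X + \eps^2 Y$, where
$X$ and $Y$ are real-linear maps of some $E_n$ to itself, extended by zero on
$E \cap E_n^\perp$. The parameter $\eps$ is positive and tends to $0$.

\begin{lemma}
\label{le:weak}
There is a real-linear map $S \mapsto \partial_S v$ from $\cS$ to $L^2(\nu;\cK)$
with the following properties. If $B_\eps$ and $B'_\eps$ are motions with
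velocities $X$ and $X'$, and $X - X' = S$, then
\[
\frac{v \circ B_\eps - v \circ B'_\eps}{\eps} \longrightarrow \partial_S v
\qquad \mbox{weakly in } L^2(\nu;\cK) .
\]
If $S \in \cS_n$ and $\Psi$ is a test function of order at least $n$, then
\begin{equation}
\label{eq:parts}
\int ( \partial_S v , \Psi ) \, d\nu = - \int ( v(y) , d\Psi_y (Sy) ) \, d\nu(y) .
\end{equation}
\end{lemma}
\proof
Let both motions act on $E_n$. Put $x = B'_\eps y$ and $x' = B_\eps y$.

Under $\nu$, the law of $\|x\|^2$ has a density that is bounded independently of
small $\eps$. To see this, fix the coordinates beyond the $n$th. The first $n$
coordinates of $x$ have a bounded density, supported in a fixed ball of a real
space of dimension at least two. In such a ball, the points whose squared norm
falls in a given interval have volume at most a constant times the length of the
interval. The same holds for $x'$. By Corollary~\ref{co:cont}, $x$ and $x'$ are
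almost surely points of continuity of $v$, so the bounded functions
$v \circ B'_\eps$ and $v \circ B_\eps$ are strongly measurable.

Uniformly on $Q$, we have $x = y + O(\eps)$ and $x' - x = \eps S y + O(\eps^2)$.
By~(\ref{eq:skew}), $\ip{x' - x}{x} = O(\eps^2)$. Lemma~\ref{le:modulus} therefore
applies, for small $\eps$, with $\delta$ a constant multiple of $\eps$. The bound
on the density and~(\ref{eq:omega}) give
\[
\int \| v(x') - v(x) \|^2 \, d\nu = O(\eps^2) .
\]
The quotients are thus bounded in $L^2(\nu;\cK)$.

Let $\Psi$ be a test function of order at least $n$. For small $\eps$, a change of
variables in $E_n$ gives
\begin{align*}
\int ( v \circ B_\eps , \Psi ) \, d\nu
& = | \det B_\eps |^{-1} \int ( v , \Psi \circ B_\eps^{-1} ) \, d\nu \\
& = \int ( v , \Psi ) \, d\nu
- \eps \int \bigl( v(y) , d\Psi_y (Xy) + ({\rm tr} X) \Psi(y) \bigr) \, d\nu(y)
+ O(\eps^2) ,
\end{align*}
where determinant and trace are taken over $\R$. Subtract the same formula for
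$B'_\eps$ and recall that ${\rm tr} \, S = 0$. The inner product of the quotient
with $\Psi$ converges to the right-hand side of~(\ref{eq:parts}). Being bounded,
the quotients converge weakly. Their limit is determined by~(\ref{eq:parts}), so it
depends on $S$ alone, and linearly.
\QED

Let $S_0 \in \cS^0$ be given by $S_0 y = \overline{y_2} e_1 - \overline{y_1} e_2$.

\begin{lemma}
\label{le:nonzero}
$\partial_{S_0} v \neq 0$.
\end{lemma}
\proof
Suppose $\partial_{S_0} v = 0$ and let $R_t = \exp(t S_0)$. On $E_2$ we have
$S_0^2 = - I$, so $R_t$ acts there as the rotation $(\cos t) I + (\sin t) S_0$. For
$0 < t < 2 \pi$ it fixes no point of $Q$. Let $Q'$ be obtained from $Q$ by halving
the radii of the first two discs. Choose $0 < t_0 < 2 \pi$ so small that, for
$0 \leq t \leq t_0$, $R_t$ maps the product of the two halved discs into the
interior of the product of the original ones.

Let $\Psi$ be a test function of order at least two that vanishes on
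$Q \setminus Q'$. For $0 \leq t \leq t_0$, $\Psi_t = \Psi \circ R_{-t}$ is a test
function, and by~(\ref{eq:parts})
\[
\frac{d}{dt} \int ( v \circ R_t , \Psi ) \, d\nu
= \frac{d}{dt} \int ( v , \Psi_t ) \, d\nu
= - \int ( v(y) , d(\Psi_t)_y (S_0 y) ) \, d\nu(y) = 0 .
\]
Hence $v(R_{t_0} y) = v(y)$ for almost every $y \in Q'$. This contradicts the
injectivity of $v$.
\QED

\subsection{The tangent map}
We now pass from weak convergence to convergence at one point. For each
$S \in \cS^0$, consider the following functions of $y$:
\begin{gather}
\frac{v(y + \eps S y) - v(y)}{\eps} , \qquad
\frac{v(y + \eps S y + \eps^2 S^2 y) - v(y)}{\eps} , \label{eq:two} \\
\frac{v(y + \eps y + \eps S y) - v(y + \eps y - \eps S y)}{2 \eps} .
\label{eq:third}
\end{gather}
The last is included only if $E$ has finite dimension. By Lemma~\ref{le:weak}, all
of them converge weakly to $\partial_S v$.

Enumerate these countably many families as $g^1_\eps , g^2_\eps , \ldots$, with weak
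limits $g^1 , g^2 , \ldots$. By Mazur's lemma, a weak limit is a norm limit of convex
combinations. Apply it to the $j$-tuple $(g^1_\eps , \ldots , g^j_\eps)$. We obtain
a weighted average $M_j$, over finitely many values $\eps < 1/j$, such that
$\| M_j g^i_\eps - g^i \|_{L^2} \leq 2^{-j}$ for all $i \leq j$. These errors are
summable. So, for almost every $y$ and for all $i$, $M_j g^i_\eps(y)$ converges to
$g^i(y)$ in $\cK$.

For a family $f_\eps$ of vectors of $\cK$, write $\Lim f_\eps$ for the limit of
$M_j f_\eps$, if it exists. It lies in every closed subspace that contains all the
$f_\eps$, and it is unchanged if a term tending to $0$ is added to $f_\eps$.

By Lebesgue's theorem, the monotone function $U$ has a finite derivative almost
everywhere. Since $\|y\|^2$ has a density, and by Lemma~\ref{le:nonzero}, we can fix
$y \in Q$ such that:
\begin{itemize}
\item $U$ is differentiable at $\|y\|^2$,
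\item for every $S \in \cS^0$, the quotients above have $\Lim$ equal to
$\partial_S v (y)$,
\item $S \mapsto \partial_S v (y)$ is additive on $\cS^0$, and
$\partial_{S_0} v (y) \neq 0$.
\end{itemize}
This takes care of countably many directions. The next lemma will give all the
others. For $\xi \in \cH_y$ and $\tau \in \F$, put
\[
F_\eps(\xi,\tau) = \frac{v(y + \eps \xi + \eps^2 \tau y) - v(y)}{\eps} .
\]

\begin{lemma}
\label{le:equi}
For every bounded subset of $\cH_y \times \F$ there is a constant $C$ such that,
uniformly on this subset,
\[
\| F_\eps(\xi,\tau) - F_\eps(\xi',\tau') \|^2 \leq
C \, ( \| \xi - \xi' \| + | \tau - \tau' | ) + o(1) .
\]
\end{lemma}
\proof
Let $\sigma = \| \xi - \xi' \| + | \tau - \tau' |$, which we may assume positive.
Let $x = y + \eps \xi + \eps^2 \tau y$ and define $x'$ likewise. Then
$\| x' - x \| = O(\eps \sigma)$ and
\[
\ip{x' - x}{x} = \eps^2 \ip{\xi' - \xi}{\xi}
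+ \eps^2 (\tau' - \tau)(1 + \eps^2 \overline{\tau}) \|y\|^2 = O(\eps^2 \sigma) .
\]
As $\sigma$ is bounded, Lemma~\ref{le:modulus} applies with $\delta^2$ a constant
multiple of $\eps^2 \sigma$. Since $\|x\|^2 = \|y\|^2 + O(\eps^2)$ and $U$ is
differentiable at $\|y\|^2$,
\[
\omega( \|x\|^2 , 200 \delta^2 ) = 400 \, \delta^2 \, | U'( \|y\|^2 ) | + o(\eps^2) .
\]
Divide by $\eps^2$.
\QED

For $\xi \in \cH_y$, let $x_\eps(\xi)$ be the projection of $y$ on the line
$\F (y + \eps \xi)$:
\[
x_\eps(\xi) = \gamma \, (y + \eps \xi) , \qquad
\gamma = \frac{\|y\|^2}{\|y\|^2 + \eps^2 \|\xi\|^2} .
\]
Notice that $x_\eps(\xi) \preceq y \preceq y + \eps \xi$.

\begin{lemma}
\label{le:tangent}
There is a bounded real-linear map $D : \cH_y \rightarrow \cK$ such that, for every
$\xi \in \cH_y$,
\begin{equation}
\label{eq:D}
D \xi = \Lim \frac{v(y + \eps \xi) - v(y)}{\eps}
= \Lim \frac{v(x_\eps(\xi)) - v(y)}{\eps} .
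\end{equation}
Moreover $D S y = \partial_S v(y)$ for $S \in \cS^0$. In particular $D S_0 y \neq 0$.
\end{lemma}
\proof
For $\xi = Sy$ with $S \in \cS^0$, $\Lim F_\eps(\xi,0)$ exists and equals
$\partial_S v(y)$. Such vectors are dense in $\cH_y$. By Lemma~\ref{le:equi}, the
sequence $M_j F_\eps(\xi,0)$ is therefore Cauchy for every $\xi \in \cH_y$. Call its
limit $D \xi$. The same lemma gives $\| D \xi - D \xi' \|^2 \leq C \| \xi - \xi' \|$
on bounded sets. So $D$ is continuous, and it is additive on the dense subgroup
$\cS^0 y$. It is therefore real-linear and bounded.

For the second formula, put $\tau(\xi) = - \|\xi\|^2 / \|y\|^2$. If $\xi = Sy$ with
$S \in \cS^0$, then~(\ref{eq:skew}) gives $S^2 y = \tau(\xi) y + \theta$ for some
$\theta \in \cH_y$. The second quotient in~(\ref{eq:two}) is thus
$F_\eps(\xi + \eps \theta , \tau(\xi))$, which differs from
$F_\eps(\xi , \tau(\xi))$ by $o(1)$, by Lemma~\ref{le:equi}. Hence
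$\Lim F_\eps(\xi , \tau(\xi)) = D \xi$ on a dense set and, by Lemma~\ref{le:equi}
again, for all $\xi$. Finally, $\gamma = 1 + \eps^2 \gamma \tau(\xi)$, so the last
quotient in~(\ref{eq:D}) is $F_\eps(\gamma \xi , \gamma \tau(\xi))$. Since $\gamma$
tends to $1$, this too differs from $F_\eps(\xi , \tau(\xi))$ by $o(1)$.
\QED

\subsection{Representation}
We can now prove Theorem~\ref{the:rigid}.
\proof
Take $y$ and $D$ as above, and let $V \in L(\cH_y)$.

Let $\xi \in V$. By Lemma~\ref{le:basic}, $v(y)$ and $v(y + \eps \xi)$ lie in
$[y,V]^*$. The first formula in~(\ref{eq:D}) gives $D \xi \in [y,V]^*$.

Let $\eta \in \cH_y$ be orthogonal to $V$. Put $x = x_\eps(\eta)$ and
$W = E \cap x^\perp$. Then $W$ contains $V$ and $y - x$, so that
$[y,V] \subseteq [x,W]$. Since the presentation is order-preserving,
$[y,V]^* \subseteq [x,W]^*$. By Lemma~\ref{le:basic}, both $k - v(x)$ and $k - v(y)$
are orthogonal to $[y,V]^*$, and hence so is $v(x) - v(y)$. The second formula
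in~(\ref{eq:D}) gives $D \eta \perp [y,V]^*$.

We have shown that $D$ satisfies~(\ref{eq:inter}). We claim that any nonzero
real-linear solution $D$ of~(\ref{eq:inter}) is a multiple of an isometry. Taking
$V = \F \xi$, we see that $\xi \perp \eta$ implies $D \xi \perp D \eta$. If $\xi$
and $\eta$ are orthonormal, then $\xi + \eta \perp \xi - \eta$, and therefore
$\| D \xi \| = \| D \eta \|$. Fix a unit vector $\xi$ and let $\lambda = \| D \xi \|$.
Then $\| D \eta \| = \lambda \| \eta \|$ for all $\eta \perp \xi$. Since
$\dim \cH_y \geq 2$ there is a unit vector $\eta \perp \xi$, and comparison with it
gives $\| D (\alpha \xi) \| = \lambda | \alpha |$ for all $\alpha \in \F$. By
Pythagoras' theorem, $D$ multiplies all norms by $\lambda$. The claim is proved, and
we take $J = D / \lambda$.

If both spaces are complex, write $D = D_+ + D_-$ with
$D_\pm \xi = ( D \xi \mp i D (i \xi) ) / 2$. The map $D_+$ is linear and $D_-$ is
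conjugate-linear. Both satisfy~(\ref{eq:inter}), because projections are
complex-linear. One of them is nonzero, and the claim applies to it.

Finally $\| y - p \| \leq \kappa$, where $p \neq 0$ was arbitrary and $\kappa$
arbitrarily small.
\QED

\begin{corollary}
\label{co:copy}
Let $\cH$ be separable and infinite-dimensional. For every order-preserving
presentation of $\cC_h$ there are an isomorphism $\iota$ of $L(\cH)$ onto an interval
of $L(\cH)$ and a real-linear isometry $J : \cH \rightarrow \cK$ such that, for all
$g \in \cH$ and $a_1 , \ldots , a_n \in L(\cH)$,
\[
P_{\iota(a_n)^*} \cdots P_{\iota(a_1)^*} \, J g = J \, P_{a_n} \cdots P_{a_1} \, g .
\]
\end{corollary}
\proof
Identify $\cH$ with $\cH_y$ by a unitary map and iterate~(\ref{eq:inter}).
\QED
The presentation was asked to reproduce only the certainties that follow one
measurement on one state. It contains the exact probabilities of all sequences of
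measurements on all states. It also recovers the orthogonal complement, which is
absent from the language: on the range of $J$, the projections on $\iota(a)^*$ and
$\iota(a^\perp)^*$ add up to the identity.

\section{Connectives}
Following Hacking~\cite{Hacking}, Lehmann tests a connective by asking whether it
can be added conservatively. We ask in addition that the new formulas be
observables, that is, closed subspaces of some Hilbert space.

\begin{definition}
Let $\cC$ be a Quantum Logic on $\cL$. An {\em observable extension} of $\cC$ is a
Quantum Logic $\cC'$, in any Hilbert space, on a language $\cL' \supseteq \cL$, such
that for all $A \subseteq \cL$:
\[
{\bf Conservativity} \qquad \cC'(A) \cap \cL = \cC(A) ,
\]
\[
{\bf Preservation \ of \ Inconsistency} \qquad
\cC(A) = \cL \ \Rightarrow \ \cC'(A) = \cL' .
\]
\end{definition}
The abstract extension built in~\cite[Theorem 6]{L} satisfies both conditions. The
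second will be needed only for negation. An observable extension of $\cC_h$,
restricted to $L(\cH)$, is a presentation.

\subsection{Negation}
As in~\cite{L}, a unary operation $\neg$ on $\cL'$ is a {\em proper negation} iff,
for all $A \subseteq \cL'$ and $a \in \cL'$,
\[
\neg\mbox{\bf -R1} \quad \cC'(A , a , \neg a) = \cL' , \qquad
\neg\mbox{\bf -R2} \quad \cC'(A , \neg a) = \cL' \ \Rightarrow \ a \in \cC'(A) .
\]

\begin{theorem}
\label{the:neg}
If $\dim \cH \geq 3$, no observable extension of $\cC_h$ has a proper negation.
\end{theorem}
\proof
Suppose $\cC'$ has one. We first derive the rule
\begin{equation}
\label{eq:intro}
\cC'(A , a) = \cL' \ \Rightarrow \ \neg a \in \cC'(A) .
\end{equation}
By $\neg$-R1, $\cC'(A , \neg \neg a , \neg a) = \cL'$, and so
$a \in \cC'(A , \neg \neg a)$ by $\neg$-R2. If $\cC'(A , a) = \cL'$, two uses of
Lemma~\ref{le:cum} give
$\cC'(A , \neg \neg a) = \cC'(A , \neg \neg a , a) = \cC'(A , a) = \cL'$, and
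$\neg$-R2 gives $\neg a \in \cC'(A)$.

By Corollary~\ref{co:cont}, $v$ is continuous at some $x \in E$. Let $a = [x]$. For
$z \neq x$ we have $[z] \cap a = \{0\}$, and hence $\cC'([z] , a) = \cL'$.
By~(\ref{eq:intro}), $v(z) \in (\neg a)^*$. This subspace is closed, so letting $z$
tend to $x$ gives $v(x) \in (\neg a)^*$, that is, $\neg a \in \cC'(a)$. Therefore
$\cC'(a) = \cC'(a , \neg a) = \cL'$. But $\{0\} \notin \cC_h(a)$, which contradicts
Conservativity.
\QED
The argument uses only $\neg$-R1 and~(\ref{eq:intro}). It therefore excludes an
intuitionistic negation as well.

\subsection{Disjunction}
As in~\cite{L}, a binary operation $\vee$ on $\cL'$ is a {\em proper disjunction}
iff
\[
\vee\mbox{\bf -R1} \quad a \in \cC'(A) \ \Rightarrow \
a \vee b \in \cC'(A) \mbox{ and } b \vee a \in \cC'(A) ,
\]
\[
\vee\mbox{\bf -R2} \quad
\cC'(A , a) \cap \cC'(A , b) \subseteq \cC'(A , a \vee b) .
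\]
We show that $\vee$-R1 alone forces an instance of the distributive law to fail.

\begin{theorem}
\label{the:disj}
Let $\dim \cH \geq 3$, and let $\cC'$ be an observable extension of $\cC_h$ with an
operation $\vee$ that satisfies $\vee$-R1. There are planes $a , b , c , d$ of $\cH$
such that
\[
a \cap c = b \cap c \subseteq d \qquad \mbox{and} \qquad
d \notin \cC' \bigl( (a \vee b) \vee d , \ c \vee d \bigr) .
\]
Consequently, no observable extension of $\cC_h$ has a proper disjunction.
\end{theorem}
The proof rests on a lemma that finds a linear dependence in every presentation.

\begin{lemma}
\label{le:planes}
Let $\dim \cH \geq 3$. For every presentation of $\cC_h$ there are planes
$a , b , c , d$ with $a \cap c = b \cap c \subseteq d$, and a vector
$\zeta \in \overline{a^\circ + b^\circ} \cap c^\circ$ that is not orthogonal to
$k - k_d$.
\end{lemma}
\proof
Consider the real span of $h$ and two orthonormal vectors of $E$. Sending each of
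its subspaces to its $\F$-span preserves inclusions, intersections and the
projections of $h$, and the given presentation induces a presentation for this real
space. So we may assume $\cH = \R^3$ and $E = \R^2$.

Take $y$ and $D$ from Lemma~\ref{le:tangent}. Put $\eta = S_0 y$ and
$\zeta = D \eta \neq 0$, and let
\[
a = [ y , \R (y + \eta) ] , \qquad b = [ y , \R (y - \eta) ] , \qquad
c = [ y , \R \eta ] .
\]
Then $a \cap c = b \cap c = [y]$. The vector $\zeta$ is the $\Lim$ of the
quotient~(\ref{eq:third}) for $S = S_0$, and so lies in
$\overline{a^\circ + b^\circ}$. By the first formula in~(\ref{eq:D}), it lies in
$c^\circ$. In particular $\zeta \perp k - v(y)$.

If $\zeta$ were orthogonal to $k - v(x_\eps(\eta))$ for all $\eps$, the second
formula in~(\ref{eq:D}) would give $\zeta \perp \zeta$. So for some
$x = x_\eps(\eta)$ it is not orthogonal to $k - v(x)$. Let
$d = [ x , E \cap x^\perp ]$. Then $k_d = v(x)$, and $[y] \subseteq d$ because
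$x \preceq y$.
\QED

We now prove Theorem~\ref{the:disj}.
\proof
Take $a , b , c , d$ and $\zeta$ from Lemma~\ref{le:planes}. Put
$\varphi = (a \vee b) \vee d$ and $\psi = c \vee d$. By $\vee$-R1, every state that
lies in $a^*$ or in $b^*$ lies in $\varphi^*$, and every state that lies in $c^*$
lies in $\psi^*$. Cores are spanned by states, and so
$\zeta \in \varphi^* \cap \psi^*$.

By $\vee$-R1 again, $\varphi , \psi \in \cC'(d)$. If we had
$d \in \cC'(\varphi , \psi)$, Lemma~\ref{le:cum} would show that $k_d$ is the
projection of $k$ on $\varphi^* \cap \psi^*$. Then $k - k_d$ would be orthogonal to
$\zeta$, which is false. The first claim is proved.

For $s \in \{ a , b , d \}$ and $t \in \{ c , d \}$ we have $s \cap t \subseteq d$,
and so $d \in \cC'(s , t)$ by Conservativity. The rule $\vee$-R2 would give first
$d \in \cC'(\varphi , t)$ for both values of $t$, and then
$d \in \cC'(\varphi , \psi)$.
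\QED

\subsection{Conjunction and lattice laws}
Let conjunction be intersection, as it is in~\cite{BvN} and~\cite{L}. One may still
hope for a join that obeys more laws than the closed sum, even if it is not a
proper disjunction. In infinite dimension there is none.

\begin{theorem}
\label{the:laws}
Let $\cH$ be separable with $\dim \cH \geq 3$, and take a presentation of $\cC_h$ in
which $(a \cap b)^* = a^* \cap b^*$ for all $a , b$. Let $\Lambda$ be a set of closed
subspaces of $\cK$ that contains every $a^*$ and is closed under binary
intersection. Assume that any $W , W' \in \Lambda$ have a least upper bound
$W \sqcup W'$ in $\Lambda$. Then:
\begin{enumerate}
\item $\Lambda$ is not distributive.
\item If $\dim \cH \geq 4$, the lattice of closed subspaces of a subspace of $\cH$ of
codimension two is a homomorphic image of a sublattice of $\Lambda$.
\item If $\cH$ is infinite-dimensional, every lattice identity that holds in
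$\Lambda$ holds in $L(\cH)$.
\end{enumerate}
\end{theorem}
\proof
The presentation is order-preserving. In the notation of Lemma~\ref{le:planes},
$\zeta$ lies in $(a^* \sqcup b^*) \cap c^*$ but not in $d^*$. On the other hand
$(a^* \cap c^*) \sqcup (b^* \cap c^*) = (a \cap c)^* \subseteq d^*$. This proves the
first claim.

For the second, take $y$ and $J$ from Theorem~\ref{the:rigid}. Say that
$W \in \Lambda$ {\em lies over} $V \in L(\cH_y)$ iff
$J V \subseteq W \subseteq [y,V]^*$. By~(\ref{eq:inter}), $[y,V]^*$ lies over $V$,
and if $W$ lies over $V$, then $V = J^{-1} W$. Let $W$ lie over $V$ and $W'$ over
$V'$. Then
\[
J (V \cap V') \subseteq W \cap W' \subseteq [y,V]^* \cap [y,V']^*
= [ y , V \cap V' ]^* .
\]
Let $V''$ be the closure of $V + V'$. The closed subspace $W \sqcup W'$ contains
$JV$ and $JV'$, and hence $J V''$. It is contained in $[y,V'']^*$, which is an upper
bound of $W$ and $W'$ in $\Lambda$. The elements that lie over some $V$ thus form a
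sublattice, and $W \mapsto J^{-1} W$ is a homomorphism from it onto $L(\cH_y)$.

Identities pass to sublattices and homomorphic images, and in infinite dimension
$L(\cH_y)$ is isomorphic to $L(\cH)$. The third claim follows.
\QED
The third claim is optimal, since $\Lambda = L(\cH)$ is allowed. As an example,
the modular law fails in $L(\cH)$ in infinite dimension, whereas it holds in the
projection lattice of any finite von Neumann algebra~\cite{Redei}. So the logic of
an infinite-dimensional state has no intersection-preserving presentation by
projections of such an algebra. In particular it has none in a factor of type
II$_1$, the setting that von Neumann came to prefer to Hilbert space.

\subsection{Finite languages and dimension two}
\label{sec:limits}
The negative results use an infinite language and a third dimension. We show that
this is not an accident of the proofs. First, for $n$ propositions, classical
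negation is an observable of $n$ copies of the system. The idea that copies make
states linearly independent is familiar from state discrimination~\cite{Chefles}.

\begin{theorem}
\label{the:finite}
Let $\cL \subseteq L(\cH)$ have $n$ elements, one of which is $\{0\}$. The
restriction $\cC$ of $\cC_h$ to $\cL$ has an observable extension, in a subspace of
$\cH^{\otimes n}$ and with $k = h^{\otimes n}$, that has a proper negation and whose
subspaces form a Boolean lattice under intersection and sum.
\end{theorem}
\proof
Write $h_A$ for the state of $A \subseteq \cL$. Since $\{0\} \in \cL$, $A$ is
inconsistent iff $h_A = 0$. Let $\cM$ be the set of the theories $T = \cC(A)$ with
$h_A \neq 0$. By Lemma~\ref{le:cum}, $h_T = h_A$. For $T \in \cM$, let $t_T$ be the
tensor product, over $a \in \cL$, of the vector $h$ if $a \in T$ and of
$h_T - P_a h_T$ if $a \notin T$. The number $\ip{h_{T'}^{\otimes n}}{t_T}$ is nonzero
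if $T' = T$, and is zero unless $T' \subseteq T$. This matrix is triangular, and so
the vectors $h_T^{\otimes n}$ are linearly independent. Let $\cK$ be their span. It
contains $h^{\otimes n}$.

Close $\cL$ under $\neg$, $\wedge$ and $\vee$, and view each $T \in \cM$ as a
classical valuation. Let $\varphi^*$ be the span of the $h_T^{\otimes n}$ such that
$T$ satisfies $\varphi$. By independence, these subspaces form a Boolean lattice,
and $A^*$ is spanned by the $h_T^{\otimes n}$ such that $T$ satisfies $A$. None of
these vectors is orthogonal to $k$. So $A$ is inconsistent iff no $T$ satisfies it,
which gives $\neg$-R1 and $\neg$-R2.

Let $A \subseteq \cL$. If $h_A = 0$, then $h \perp \bigcap A$ and no $T$ satisfies
$A$. Otherwise $A^*$ is contained in $(\bigcap A)^{\otimes n}$ and contains
$h_A^{\otimes n}$, the projection of $k$ on that larger space. So
$k_A = h_A^{\otimes n}$, which lies in $b^*$, for $b \in \cL$, iff $b \in \cC(A)$.
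\QED

\begin{theorem}
\label{the:qubit}
If $\dim \cH = 2$, then $\cC_h$ has an observable extension, in a nonseparable
space, with a proper negation and a proper disjunction.
\end{theorem}
\proof
Let $\cM = E \cup \{ \infty \}$. Say that $x \in E$ satisfies $a \in L(\cH)$ iff
$[x] \subseteq a$, and that $\infty$ satisfies $a$ iff $a = \cH$. Extend
satisfaction classically to $\neg$ and $\vee$. The models of a formula form a
finite subset of $E$ or the complement of one. So the set $X$ of the models of a
set of formulas either contains $\infty$ or is a finite subset of $E$.

Let $\cK = \ell^2(\cM)$, with standard basis $(\delta_m)$. Put
$w_\infty = \delta_\infty$, $w_x = \delta_\infty + \delta_x$ and $k = w_0$. For $X$ as
above, let $X^*$ be the closed span of the $w_m$ with $m \in X$. It consists of the
vectors $g$ supported in $X \cup \{ \infty \}$ that satisfy, if $\infty \notin X$,
the equation $g_\infty = \sum_{x \in E} g_x$. Hence $X \mapsto X^*$ preserves
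arbitrary intersections. Interpret each formula by $X^*$, where $X$ is the set of
its models.

Put $f(X) = \{0\}$ if $0 \in X$, $f(X) = \{ \infty \}$ if $X$ contains $\infty$ but
not $0$, and $f(X) = X$ otherwise. In these three cases the projection of $k$ on
$X^*$ is, respectively,
\[
w_0 , \qquad w_\infty , \qquad \frac{1}{|X| + 1} \sum_{x \in X} w_x .
\]
It lies in $Y^*$ iff $f(X) \subseteq Y$. Now $f$ selects the elements of least rank
for the ranking that puts $0$ first, $\infty$ second and all other points third.
Therefore $f(X) \subseteq X$, $f(X)$ is empty only if $X$ is, and
$f(X \cup Y) \subseteq f(X) \cup f(Y)$. The four rules follow.

For $A \subseteq L(\cH)$, the set of models is $\cM$, $\{x\}$ or $\emptyset$ according
as $\bigcap A$ is $\cH$, is $[x]$ or is orthogonal to $h$. This gives Conservativity
and Preservation of Inconsistency.
\QED

\section{Connection with previous work}
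The closest work is~\cite[Section 6]{L}. There Lehmann shows that one particular
candidate, the orthogonal complement, violates $\neg$-R2, and remarks that a proper
disjunction entails distributivity. Theorems~\ref{the:neg} and~\ref{the:disj}
exclude all candidates in all Hilbert spaces. Brunet~\cite{Brunet} also obtains
structure theorems from purely qualitative axioms, but his axioms involve
orthogonal complements and successive measurements.

Theorem~\ref{the:rigid} is related to the theorems of Wigner,
Uhlhorn~\cite{Uhlhorn} and Gleason~\cite{Gleason}. Those theorems, and
non-bijective versions such as~\cite{PV,Semrl}, assume that transition
probabilities or orthogonality are preserved, or that probabilities are additive. A
presentation need have none of these properties, as Example~\ref{ex:tensor} shows.
The conclusion of Theorem~\ref{the:rigid} also resembles that of
self-testing~\cite{MY,CMV}. Self-testing uses the numerical statistics of finitely
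many measurements on a composite system, and identifies the state as well. Here the
data are infinitely many certainties about a single system, and what is identified
is a direct summand.

Several tools are borrowed. The use of Piron's chains to obtain monotonicity comes
from the elementary proof of Gleason's theorem in~\cite{CKM}.
Lemma~\ref{le:weak} is an instance of the method of difference quotients for Sobolev
spaces. Linearizing a nonlinear embedding by differentiating it at a generic point
is a standard method in the geometry of Banach spaces~\cite{BL}. The two scales
$\eps$ and $\eps^2$ are like those of Pansu's differentiation theorem~\cite{Pansu},
which is not used here.

\section{Open Questions}
Does Theorem~\ref{the:rigid} hold at $y = 0$, that is, for the propositions that are
true in the state $h$? This would give a summand of codimension one. Is there an
approximate version for large finite languages, if the states of the presentation
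are required to be well separated?

\section{Conclusions}
For the logic of all closed subspaces in dimension at least three, Lehmann's two
conjectures hold, however the logic is placed in a Hilbert space. The classical
negation that he constructed is a legitimate connective, but its formulas cannot
all be observables. His proposal to begin without connectives also loses less than
one might expect. In infinite dimension, the linear structure, the orthogonal
complement and the Born rule reappear inside the core of every presentation of the
logic of one state.

\end{document}
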